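# Combining Attack and Support Semantics for Weighted Argumentation Graphs: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the weighted h-categorizer semantics for attacks and the aggregation-based semantics for supports can be combined. Mossakowski and Neuhaus showed that the obvious combination diverges. We give one that converges on all graphs, without damping. When all supported arguments have positive weight, it satisfies their mandatory characteristics except Neutralisation, with strictness waived at the degrees 0 and 1. It is also balanced: equal total support $S$ and total attack $T$ leave a positive weight $w$ unchanged.

We prove matching limits for monotone local combinations that converge on all graphs. None satisfies Neutralisation. A balanced one that depends only on $w,S,T$ cannot move $w$ beyond $w\sqrt{S/T}$, and our construction approaches this bound.

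## 1 Introduction

A weighted argumentation graph records which arguments attack or support each other, and how plausible each argument is initially. An acceptability semantics turns these data into acceptability degrees. For graphs with only one kind of edge, two simple semantics are known to converge. They update an argument of weight $w\in[0,1]$ by

$$\mathrm{hc}(w,T)=\frac{w}{1+T}\qquad\text{and}\qquad \mathrm{ag}(w,S)=\frac{w+S}{1+S},$$

where $T$ and $S$ are the sums of the degrees of its attackers and supporters. The first is the weighted h-categorizer semantics [4], the second the aggregation-based semantics [3].

Mossakowski and Neuhaus [1, Sect. 6.1] combined the two by subtracting the smaller sum from the larger. They found a graph with four arguments on which the result oscillates. Their remedies use a damping factor that exceeds the indegree, and they give up agreement with the two original semantics. This leaves three questions.

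1. Does some other combination converge on all graphs?
2. Which of the mandatory characteristics of [1] can it keep?
3. How strongly can it respond when one side outweighs the other?

Sections 2 and 3 introduce the notions that make these questions precise. In section 4 we define root aggregation semantics, prove its convergence and properties, and derive a variant that treats attack and support symmetrically. Section 5 contains the lower bounds. We compare our results with earlier work in section 6 and list open questions in section 7.

There are two main contributions. The first is a combination that converges on every graph with weights in $[0,1]$. If all supported arguments have positive weight, it has every mandatory characteristic except Neutralisation, where strict inequalities may become equalities at 0 and 1. At positive weights the larger of the two sums decides the direction of change, and enough support or attack drives the degree towards 1 or 0.

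The second contribution shows that this cannot be improved in three respects. The bounds concern combinations that compute a degree monotonically from the weight and the degrees of the parents.

- **Response.** Among balanced combinations that use only $w,S,T$ and converge on all graphs, the extreme possible response to $w,S,T>0$ is the median of $\mathrm{hc}(w,T)$, $w\sqrt{S/T}$ and $\mathrm{ag}(w,S)$. Our semantics come arbitrarily close to it.
- **Neutralisation.** It is compatible with the other characteristics exactly up to indegree two.
- **Weight zero.** No combination that converges on all graphs is balanced at weight 0.

The first bound remains true if convergence is replaced by Continuity or by Interchangeability. It therefore does not depend on how the degrees are computed.

## 2 Basic Concepts

We use the graphs of [1], with weights and degrees in $[0,1]$ and neutral degree 0.

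**Definition 1 (WASA).** A *weighted attack/support argumentation graph* is a triple $\mathbb A=\langle\mathcal A,G,w\rangle$ consisting of $n$ arguments, a matrix $G\in\{-1,0,1\}^{n\times n}$ and weights $w\in[0,1]^n$. Argument $b$ supports $a$ if $G_{ab}=1$ and attacks $a$ if $G_{ab}=-1$. A WASA is *positive* if all weights are positive. It is *regular* if every argument that has a supporter has positive weight.

The *parents* of $a$ are its supporters and attackers. The *indegree* of a WASA is the largest number of parents of an argument. We call $b$ a *backer* (*detractor*) of $a$ if some non-empty walk from $b$ to $a$ contains an even (odd) number of attacks. The *isolation* $\mathbb A|_b$ deletes all edges at $b$ and sets $w(b)=0$. The *odds* of $x\in[0,1)$ are $o(x)=x/(1-x)$.

**Definition 2 (Combination rule).** A *combination rule* assigns a value $F(w;X;Y)\in[0,1]$ to a weight $w$ and finite multisets $X,Y$ of supporter and attacker degrees, such that

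- $F(w;\emptyset;Y)=\mathrm{hc}(w,\sum Y)$ and $F(w;X;\emptyset)=\mathrm{ag}(w,\sum X)$;
- elements equal to 0 are ignored;
- $F$ is non-decreasing in each element of $X$ and non-increasing in each element of $Y$.

It is a *two-sum rule* if it depends only on $w$, $S=\sum X$ and $T=\sum Y$. We then write $F(w,S,T)$.

No continuity is assumed. Every combination rule satisfies

$$\mathrm{hc}(w,\textstyle\sum Y)\le F(w;X;Y)\le \mathrm{ag}(w,\sum X).\tag{1}$$

**Definition 3 (Iteration and solutions).** Given $F$ and a WASA, let $\Phi(v)(a)$ be the value of $F$ on $w(a)$ and the $v$-values of the supporters and attackers of $a$. The *iteration* is $f_0=w$, $f_{i+1}=\Phi(f_i)$. A *solution* is a fixed point of $\Phi$. A semantics $\mathbb A\mapsto\mathrm{Deg}_{\mathbb A}$ is *based on* $F$ if each $\mathrm{Deg}_{\mathbb A}$ is a solution.

**Example 1.** The naive rule of [1] is $\mathrm{ag}(w,S-T)$ for $S\ge T$ and $\mathrm{hc}(w,T-S)$ otherwise. Take arguments $a,b,c,d$ with weights $\frac34,\frac14,\frac34,\frac14$. Let $a,b$ support each other, and likewise $c,d$. Let $a,c$ attack each other, and likewise $b,d$. As observed in [1], the iteration alternates between $w$ and $(\frac12,\frac12,\frac12,\frac12)$.

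## 3 Characteristics of Combined Semantics

### 3.1 Mandatory Characteristics

We recall the list of [1]. A semantics on a class of WASA has a characteristic if the condition holds for graphs in that class. Write $u\prec u'$ if $u<u'$ or $u=u'\in\{0,1\}$.

- *Anonymity:* degrees are invariant under isomorphism.
- *Independence:* adding a disjoint graph changes no degree.
- *Equivalence:* arguments with the same weight, the same multiset of supporter degrees and the same multiset of attacker degrees have the same degree.
- *Directionality:* a new edge into $b$ affects only $b$ and arguments reachable from $b$.
- *Conservativity:* an argument without parents has its weight as its degree.
- *Initial Monotony:* if $a,b$ have the same supporters and attackers and $w(a)<w(b)$, then $\mathrm{Deg}(a)\prec\mathrm{Deg}(b)$.
- *Neutrality:* isolating an argument of degree 0 changes no degree.
- *Parent Monotony:* let $a$ have the same weight in two graphs. If, from the first to the second, supporters of $a$ are only added or strengthened, and attackers only removed or weakened, then its degree does not decrease.
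- *Reinforcement:* if, in addition, the parents stay the same and one of their degrees changes, then the degree of $a$ increases in the sense of $\prec$.
- *Impact:* let $\mathrm{Deg}_{\mathbb A}(b)>0$. If $b$ attacks $a$ and is not a backer of $a$, then $\mathrm{Deg}_{\mathbb A}(a)\prec\mathrm{Deg}_{\mathbb A|_b}(a)$. If $b$ supports $a$ and is not a detractor of $a$, then $\mathrm{Deg}_{\mathbb A|_b}(a)\prec\mathrm{Deg}_{\mathbb A}(a)$.
- *Causality:* if $\mathrm{Deg}(a)\ne w(a)$, then $a$ has a parent of non-zero degree.
- *Stickiness:* in a graph without attacks, let $a,b$ have the same weight and the same supporters, except that one supporter of $b$ is replaced by a stronger one for $a$. If $b$ has degree 1, so has $a$.
- *Neutralisation:* if a supporter and an attacker of $a$ have equal degree, deleting their edges to $a$ changes no degree.
- *Continuity:* for fixed $G$, the degrees depend continuously on $w$.
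- *Interchangeability:* if $b,c$ have equal degree, swapping the entries $G_{ab}$ and $G_{ac}$ changes no degree.

The use of $\prec$ follows [2]. The wording in [1] exempts only one endpoint in each half of Reinforcement and Impact. That wording is already violated by $\mathrm{hc}$ at weight 0 and by $\mathrm{ag}$ at weight 1.

The next proposition explains why it suffices to study rules. Proofs that are not given in the text are in the appendix.

**Proposition 1.** *Suppose that a semantics on regular WASA agrees with the two original semantics on graphs with only attacks and only supports, respectively. If it satisfies Anonymity, Independence, Equivalence, Conservativity, Neutrality and Parent Monotony, then it is based on a combination rule.*

### 3.2 Further Characteristics

Let $F$ be a two-sum rule.

- It is *balanced at $w$* if $F(w,S,S)=w$ for all $S$.
- It is *open-minded at $w$* if $F(w,S,T)\to1$ as $S\to\infty$ for each fixed $T$, and $F(w,S,T)\to0$ as $T\to\infty$ for each fixed $S$.
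- It satisfies *Duality* if $F(1-w,T,S)=1-F(w,S,T)$.

Without further qualification, the first two terms refer to all $w>0$. Open-mindedness is adapted from [7], and Duality from [6].

## 4 Root Aggregation Semantics

The naive rule can react sharply to a small relative change in two large sums. The following condition prevents this.

**Theorem 1.** *Let $F$ be a two-sum combination rule such that*

$$F(w,\lambda S,T/\lambda)<\lambda F(w,S,T)\qquad\text{whenever }\lambda>1\text{ and }w+S>0.\tag{2}$$

*Then the iteration converges to a solution on every WASA. On a regular WASA this is the only solution.*

For the proof we use Edelstein's theorem [11].

**Fact 1.** *Let $\Phi$ map a non-empty compact metric space to itself, with $\delta(\Phi x,\Phi y)<\delta(x,y)$ for $x\ne y$. Then $\Phi$ has a unique fixed point, and every orbit converges to it.*

**Proof (of Thm. 1).** Let $P$ be the set of arguments that are reachable from an argument of positive weight along zero or more supports. By (1) and induction, $f_i$ vanishes outside $P$. We may assume $P\neq\emptyset$.

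Condition (2) implies $F(w,S,T)>0$ whenever $w+S>0$. Define $c(a)>0$ for $a\in P$ by induction on the length of a shortest such path. If $w(a)>0$, put $c(a)=\mathrm{hc}(w(a),n)$. Otherwise put $c(a)=F(0,c(b),n)$, where $b$ precedes $a$ on a shortest path.

Let $K$ be the set of vectors that vanish outside $P$ and satisfy $c\le v\le1$ on $P$. By monotonicity, $\Phi(K)\subseteq K$ and $f_n\in K$. The set $K$ is compact in the metric

$$\delta(v,v')=\max_{a\in P}|\log v(a)-\log v'(a)|.$$

Let $v,v'\in K$ with $\delta(v,v')=\log\lambda>0$. The sums at $a\in P$ satisfy $S'\le\lambda S$, $T'\ge T/\lambda$ and $w(a)+S>0$. Hence (2) gives $\Phi(v')(a)<\lambda\Phi(v)(a)$. The same holds with $v,v'$ exchanged, so Fact 1 applies.

On a regular WASA, $P$ consists of the arguments of positive weight, and by (1) every solution lies in $K$. □

**Example 2.** The *additive rule* $\frac{w}{1+T}+(1-w)\frac{S}{1+S}$ is a combination rule satisfying (2). Its case $w=\frac12$ has, after rescaling, the form of a valuation in [10]. It is not balanced: for $S=T=1$ it returns $\frac12$, whatever the weight.

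### 4.1 Definition of Root Aggregation Semantics

The value $y$ of the naive rule solves $S=T+\frac{y-w}{1-y}$ when support prevails, and $T=S+\frac{w-y}{y}$ when attack prevails. We multiply the weaker side by the square of the factor by which the degree has moved. A parameter $p\ge1$ is included for use in section 5; the basic case is $p=1$.

**Definition 4.** For $w>0$, let $F_p(w,S,T)$ be the number $y$ determined by

$$S^p=\Big(T\,\frac{y^2}{w^2}\Big)^p+\Big(\frac{y-w}{1-y}\Big)^p,\qquad w\le y<1,\qquad\text{if }S\ge T,\tag{3}$$

$$T^p=\Big(S\,\frac{w^2}{y^2}\Big)^p+\Big(\frac{w-y}{y}\Big)^p,\qquad 0<y\le w,\qquad\text{if }S\le T.\tag{4}$$

For $w=1$ and $S\ge T$, put $y=1$ instead. Finally, put $F_p(0,S,T)=\mathrm{ag}(0,S)$. *Root aggregation semantics* is the limit of the iteration of $F_p$.

As $y$ moves away from $w$, the right side of (3) grows strictly from $T^p$ to infinity, and that of (4) from $S^p$ to infinity. Thus $y$ is well defined, and both equations give $y=w$ when $S=T$.

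**Lemma 1.** *$F_p$ is a balanced, open-minded combination rule satisfying (2). For $w>0$, it is jointly continuous and strictly increasing in $w$, and it is increasing in $S$ and decreasing in $T$ in the sense of $\prec$.*

**Proof.** Setting $T=0$ in (3) gives $\mathrm{ag}$, and setting $S=0$ in (4) gives $\mathrm{hc}$. Balance was noted above. Open-mindedness follows by letting the left sides of (3) and (4) tend to infinity. At $w=0$, monotonicity and (2) are immediate. Assume now $w>0$.

For $0<y<1$ define

$$\psi_w(y)=\begin{cases}y/w-1&y\le w,\\[2pt] \dfrac{w(1-w/y)}{1-y}&y\ge w,\end{cases}\qquad E(w,S,T;y)=\Big(\frac{Sw}{y}\Big)^p-\Big(\frac{Ty}{w}\Big)^p-\operatorname{sgn}(\psi_w(y))\,|\psi_w(y)|^p.$$

The function $\psi_w$ is strictly increasing. So $E$ is strictly decreasing in $y$, and it is jointly continuous. Multiplying (3) by $(w/y)^p$, or (4) by $(y/w)^p$, gives the equation $E=0$. If $w=1$ and $S\ge T$, then $E>0$ for all $y<1$. In every case,

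$$\operatorname{sgn}\big(F_p(w,S,T)-y\big)=\operatorname{sgn}E(w,S,T;y)\qquad(0<y<1).\tag{5}$$

Hence the sets $\{F_p>y\}$ and $\{F_p<y\}$ are open, which proves continuity. Monotonicity in $S$ and $T$ follows from (5), since $E$ is strictly increasing in $S$ and strictly decreasing in $T$.

Equation (4) involves $w$ and $y$ only through $y/w$. The right side of (3) is strictly decreasing in $w$. In both cases $F_p$ is therefore strictly increasing in $w$.

To prove (2), let $y=F_p(w,S,T)$ and $\lambda>1$. Suppose first that $\lambda y<1$. Replacing $(S,T,y)$ by $(\lambda S,T/\lambda,\lambda y)$ leaves the first two terms of $E$ unchanged and strictly increases $\psi_w$. Thus $E$ becomes negative, and (5) gives (2).

If $\lambda y\ge1$, the weak form of (2) is trivial, and so is the strict form for $y=1$. For $y<1$, factor $\lambda=\lambda_1\lambda_2$ with $\lambda_1,\lambda_2>1$ and $\lambda_1y<1$. Apply the strict form to $\lambda_1$ and then the weak form to $\lambda_2$. □

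Theorem 1 and Lemma 1 give the following.

**Theorem 2.** *For every $p\ge1$, root aggregation semantics is defined on all WASA. It equals the weighted h-categorizer semantics on graphs without supports, and the aggregation-based semantics on graphs without attacks.*

### 4.2 Application of Root Aggregation Semantics

Take $p=1$. On the graph of Example 1 the degrees are approximately $(0.634,\ 0.321,\ 0.634,\ 0.321)$.

Next consider an argument of weight $\frac12$. With $(S,T)=(2,1)$ its degree is about $0.637$. With $(11,10)$ it is about $0.523$, and with $(20,10)$ about $0.696$. The naive rule gives $0.75$ in both of the first two cases. Root aggregation regards a margin of one as less significant in a larger debate. Section 5 shows that this behaviour is forced.

### 4.3 Properties of Root Aggregation Semantics

**Theorem 3.** *On regular WASA, root aggregation semantics satisfies all characteristics of section 3.1 except Neutralisation. On regular WASA of indegree at most two, it satisfies Neutralisation as well.*

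Large indegrees may slow the iteration down, but only polynomially.

**Proposition 2.** *Let $p=1$. Consider a regular WASA of indegree at most $\Delta$ whose smallest positive weight is $\omega$. Then*

$$\|f_i-\mathrm{Deg}\|_\infty\le\Big(\frac{2\Delta}{2\Delta+\omega}\Big)^i\log\frac{1+\Delta}{\omega}.$$

### 4.4 Dual Root Aggregation Semantics

Rescaling the odds instead of the degree gives a symmetric variant with a closed form.

**Definition 5.** For $0<w<1$ and $S\ge T$, define $F^*(w,S,T)$ by

$$o\big(F^*(w,S,T)\big)=o(w)\cdot\frac{2(S+w)}{w+\sqrt{w^2+4T(S+w)}}.$$

For $S\le T$, put $F^*(w,S,T)=1-F^*(1-w,T,S)$. At the endpoints, put $F^*(0,S,T)=\mathrm{ag}(0,S)$ and $F^*(1,S,T)=\mathrm{hc}(1,T)$.

**Theorem 4.** *$F^*$ is a combination rule that satisfies Duality and converges on all WASA. It is balanced and open-minded at all $w\in(0,1)$. The conclusions of Theorem 3 hold for it on regular WASA whose weights are all less than 1.*

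## 5 Limits of Combined Semantics

**Definition 6.** A combination rule $F$ is *tame* if at least one of the following holds.

- **(T1)** Its iteration converges on every positive WASA.
- **(T2)** Some semantics on positive WASA that is based on $F$ satisfies Continuity.
- **(T3)** Some semantics on positive WASA that is based on $F$ satisfies Interchangeability.

The rules $F_p$ meet all three conditions.

### 5.1 The Scaling Bound

**Theorem 5.** *Let $F$ be a tame combination rule, $w>0$ and $\lambda>1$. Let $X=(x_i)$, $X'=(x'_i)$, $Y=(y_j)$ and $Y'=(y'_j)$ have entries in $(0,1)$, with $o(x_i')\le\lambda\,o(x_i)$ and $o(y_j')\ge o(y_j)/\lambda$ for all $i,j$. Then*

$$F(w;X';Y')\le\lambda\,F(w;X;Y).$$

*If the iteration converges on every WASA, this also holds for $w=0$.*

The idea is that $\mathrm{hc}$ and $\mathrm{ag}$ can turn a relative change of a degree into almost the same relative change of odds, in either direction and at any level. A violation of the bound can therefore be fed back into itself, as in a ring oscillator or a latch.

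**Proof.** Put $\ell=F(w;X;Y)$ and $\ell'=F(w;X';Y')$, and suppose that $\ell'>\lambda\ell$. By monotonicity we may assume that all the hypotheses on odds are equalities. Choose $z_0,z_1$ with

$$\ell<z_0,\qquad\lambda z_0<z_1<\ell'.$$

Choose an integer $N$ so large that $Z_0=1+Nz_0$ and $Z_1=1+Nz_1$ satisfy $Z_1>\lambda Z_0$.

*Channels.* Our graphs have a *core* of $N$ arguments of weight $w$, all with the same supporters and attackers. They therefore share one value $z$, both in a solution and at each step of the iteration. Write $Z=1+Nz$.

A *channel* consists of $k$ *inner* arguments of weight $\beta$, each attacked by the whole core, and one *output* argument. In response to $z$, the inner arguments take values with sum $k\beta/Z$. For $\xi<\xi'$ in $(0,1)$ with $o(\xi')=\lambda o(\xi)$, we use two kinds of channel.

- In a *rising* channel, $k\beta=Z_0/o(\xi)$. The output has weight 1 and is attacked by the inner arguments. Its odds are $o(\xi)Z/Z_0$. So its value is at most $\xi$ for $Z\le Z_0$, and at least $\xi'$ for $Z\ge Z_1$.
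- In a *falling* channel, $k\beta=Z_0\,o(\xi')$. The output has weight $\varepsilon$ and is supported by the inner arguments. Its odds are $\big(\varepsilon+o(\xi')Z_0/Z\big)/(1-\varepsilon)$. So its value is at least $\xi'$ for $Z\le Z_0$. Since $o(\xi')Z_0/Z_1<o(\xi)$, we can choose $0<\varepsilon<\xi$ such that its value is at most $\xi$ for $Z\ge Z_1$.

In each channel we take $k$ so large that $(1+N)\beta\le1$.

*Two graphs.* Take one channel for each pair $(x_i,x_i')$, and let its output support the whole core. Take one channel for each pair $(y_j',y_j)$, and let its output attack the whole core. Let $\Gamma(Z)$ be the value that $F$ assigns to the core from the resulting outputs.

In the graph $\mathbb B$, the supporting channels rise and the attacking channels fall. Then $\Gamma$ is non-decreasing, and

$$Z\le Z_0\Rightarrow\Gamma(Z)\le\ell,\qquad Z\ge Z_1\Rightarrow\Gamma(Z)\ge\ell'.\tag{6}$$

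In the graph $\mathbb I$, the supporting channels fall and the attacking channels rise. Then

$$Z\le Z_0\Rightarrow\Gamma(Z)\ge\ell',\qquad Z\ge Z_1\Rightarrow\Gamma(Z)\le\ell.\tag{7}$$

Both graphs are positive if $w>0$.

*(T1) fails.* In $\mathbb I$, each supporter of the core starts at a value $\varepsilon<x_i$, and each attacker starts at 1. So the core has value at most $\ell$ at step 1. If it has value $z$ at some step, it has value $\Gamma(1+Nz)$ three steps later. By (7), its value is at most $\ell$ at steps $1,7,13,\dots$ and at least $\ell'$ at steps $4,10,16,\dots$. This argument also applies when $w=0$.

*(T2) fails.* Multiply all inner weights of $\mathbb B$ by $\theta\in[1/Z_1,\,1+N]$. The weights stay in $(0,1]$, and the effect is to replace $Z$ by $Z/\theta$. A semantics as in (T2) would give a continuous core degree $z(\theta)$ with

$$z(\theta)=\Gamma\big((1+Nz(\theta))/\theta\big).$$

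By (6), $z(1+N)\le\ell<z_0$, and $z(\theta)\ne z_0$ for all $\theta\ge1$. Hence $z(1)<z_0$. Likewise $z(1/Z_1)\ge\ell'>z_1$, and $z(\theta)\ne z_1$ for all $\theta\le1$. Hence $z(1)>z_1$, a contradiction.

*(T3) fails.* By (6), the non-decreasing map $z\mapsto\Gamma(1+Nz)$ sends each of $[0,z_0]$ and $[z_1,1]$ into itself. A non-decreasing self-map of a compact interval has a fixed point. So $\mathbb B$ has two different solutions $v,v'$, and both are positive by (1).

For every argument $b$, add two isolated arguments $b^v$ and $b^{v'}$ with weights $v(b)$ and $v'(b)$. Call the resulting graph $\mathbb B^+$. Replace each edge from $b$ to $a$ by an edge of the same kind from $b^v$ to $a$. This graph is acyclic, and its only solution gives both $b$ and $b^v$ the value $v(b)$.

By Interchangeability, we can move the edges back one at a time without changing any degree. Thus $\mathrm{Deg}_{\mathbb B^+}$ equals $v$ on the original arguments. By the same argument it equals $v'$, a contradiction. □

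**Corollary 1.** *A tame two-sum combination rule satisfies $F(w,\lambda S,T/\lambda)\le\lambda F(w,S,T)$ for all $w>0$, $S,T\ge0$ and $\lambda>1$.*

**Proof.** Split each non-zero sum into $m$ equal parts. As $m\to\infty$, both $o(\lambda S/m)/o(S/m)$ and $o(T/m)/o(T/(\lambda m))$ tend to $\lambda$. Apply Theorem 5 and pass to the limit. □

So at positive weights, condition (2) is necessary apart from its strictness.

### 5.2 The Square-Root Law

For $w,S,T>0$, put

$$M(w,S,T)=\operatorname{median}\Big\{\frac{w}{1+T},\ \ w\sqrt{\frac ST},\ \ \frac{w+S}{1+S}\Big\}.$$

**Theorem 6.** *Let $w,S,T>0$.*

1. *For every tame, balanced two-sum combination rule $F$, the value $F(w,S,T)$ lies between $w$ and $M(w,S,T)$.*
2. *$F_p(w,S,T)\to M(w,S,T)$ as $p\to\infty$.*
3. *For each fixed $p$, both $F_p(w,kS,kT)$ and $M(w,kS,kT)$ tend to $\min\{1,w\sqrt{S/T}\}$ as $k\to\infty$.*

**Proof.** (1) The case $S=T$ is balance. Otherwise put $U=\sqrt{ST}$. If $S>T$, apply Corollary 1 with $\lambda=\sqrt{S/T}$:

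$$w=F(w,T,T)\le F(w,S,T)=F(w,\lambda U,U/\lambda)\le\lambda w.$$

If $S<T$, take $\lambda=\sqrt{T/S}$. Then

$$w=F(w,U,U)\le\lambda F(w,S,T)\qquad\text{and}\qquad F(w,S,T)\le F(w,T,T)=w.$$

Combining these bounds with inequality (1) proves the claim.

(2) Let $S\ge T$. For $w=1$ both values are 1. For $w<1$, one of the two terms on the right of (3) is at least $S^p/2$. With $\tilde S=2^{-1/p}S$, this gives

$$F_p(w,S,T)\ge\min\Big\{w\sqrt{\tilde S/T},\ \mathrm{ag}(w,\tilde S)\Big\}.$$

The right side tends to $M$, and $F_p\le M$ by part 1. For $S\le T$, equation (4) similarly gives

$$M\le F_p\le\max\Big\{w\sqrt{S/\tilde T},\ \mathrm{hc}(w,\tilde T)\Big\},\qquad\tilde T=2^{-1/p}T.$$

(3) Fix $y\in(0,1)$ with $y\ne w\sqrt{S/T}$. For large $k$, the sign of $E(w,kS,kT;y)$ is that of $w\sqrt{S/T}-y$. Now use (5). The limit of $M$ follows from its definition. □

In other words, multiplying a positive weight by $r>1$ takes at least $r^2$ times as much support as attack. Part 1 also gives $F(w,S+z,T+z)\to w$ as $z\to\infty$. Every fixed margin is eventually erased by equal amounts of evidence on both sides.

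**Example 3.** The envelope $M$ cannot itself be used as a convergent rule. On the graph of Example 1, its iteration alternates between $w$ and the constant vector $\sqrt3/4$.

The exponent $\frac12$ cannot be raised by inspecting individual parents instead of sums. Write $k\times x$ for $k$ copies of $x$.

**Corollary 2.** *Let $F$ be any tame combination rule, and fix $w>0$ and $k\ge1$. Suppose that $F(w;k\times z;k\times z)=w$ for all $z\in(0,1)$. Then, for $0<y<x<1$,*

$$F(w;k\times x;k\times y)\le w\sqrt{o(x)/o(y)}.$$

**Proof.** Apply Theorem 5 with $o(z)=\sqrt{o(x)o(y)}$ and $\lambda=\sqrt{o(x)/o(y)}$. □

### 5.3 Neutralisation

Root aggregation cancels a supporter against an equally strong attacker when they are the only parents. A third parent already makes such cancellation impossible.

**Theorem 7.** *No tame combination rule satisfies $F(w;\{x,z\};\{z\})=\mathrm{ag}(w,x)$ for all $w,x,z\in(0,1)$.*

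**Proof.** Take $w=\frac1{10}$ and

$$X=(\tfrac1{17},\tfrac15),\quad Y=(\tfrac15),\qquad X'=(\tfrac19,\tfrac13),\quad Y'=(\tfrac19).$$

The hypotheses of Theorem 5 hold with $\lambda=2$. Cancellation would give $F(w;X;Y)=\mathrm{ag}(\frac1{10},\frac1{17})=\frac3{20}$ and $F(w;X';Y')=\mathrm{ag}(\frac1{10},\frac13)=\frac{13}{40}$. But $\frac{13}{40}>2\cdot\frac3{20}$. □

The graphs in the proof of Theorem 5 may have large indegree. For Interchangeability, a small graph suffices and gives the exact threshold.

**Theorem 8.** *There is a semantics on regular WASA of indegree at most $\Delta$ that extends both original semantics and has all mandatory characteristics if and only if $\Delta\le2$.*

**Proof.** For $\Delta\le2$, use Theorem 3. For $\Delta\ge3$, take six arguments with the following weights.

| $a$ | $b$ | $c$ | $d$ | $d'$ | $e$ |
|---|---|---|---|---|---|
| $1/25$ | $1/10$ | $1/5$ | $1/4$ | $1/4$ | $7/25$ |

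Consider three graphs on them. In each, the only attack is from $d$ to $a$, and the supports are as follows.

| Graph | Supporters of $a$ | Supporter of $b$ |
|---|---|---|
| $\mathbb A$ | $a,\ b$ | $a$ |
| $\mathbb A_1$ | $c,\ d'$ | $c$ |
| $\mathbb A_2$ | $d',\ e$ | $d'$ |

By Conservativity, $c,d,d',e$ have their weights as degrees. In $\mathbb A_1$ and $\mathbb A_2$, Neutralisation allows us to delete the edges from $d$ and $d'$ to $a$. Only supports remain, so the degrees are given by $\mathrm{ag}$. We obtain

$$(\mathrm{Deg}(a),\mathrm{Deg}(b))=(\tfrac15,\tfrac14)\ \text{ in }\mathbb A_1,\qquad(\mathrm{Deg}(a),\mathrm{Deg}(b))=(\tfrac14,\tfrac7{25})\ \text{ in }\mathbb A_2.$$

In $\mathbb A_1$, Interchangeability allows us to replace the supporters $c,d'$ by $a,b$, respectively. In $\mathbb A_2$, it allows us to replace $d',e$ by $a,b$. Both replacements produce $\mathbb A$. Thus $\mathrm{Deg}_{\mathbb A}(a)$ equals both $\frac15$ and $\frac14$, a contradiction. □

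### 5.4 Weight Zero

The rules $F_p$ are not balanced at weight 0. This too is unavoidable.

**Theorem 9.** *If a combination rule converges on every WASA, then $F(0;\{x\};\{x\})>0$ for all $x\in(0,1)$.*

**Proof.** Suppose that $F(0;\{x\};\{x\})=0$. Theorem 5, with $w=0$ and large $\lambda$, gives $F(0;\{x'\};\{y'\})=0$ for all $x',y'\in(0,1)$. Let $a$ have weight 0, attack itself, and be supported by a parentless argument of weight $\frac12$. Then the values of $a$ are $0,\frac13,0,\frac13,\dots$, a contradiction. □

Continuity cannot be extended to all weights either, because the aggregation-based semantics itself lacks it. Let two arguments of weight $\varepsilon$ support themselves and each other. For $\varepsilon>0$, their degree is the positive root of $2y^2-y-\varepsilon=0$, which exceeds $\frac12$. For $\varepsilon=0$, it is 0. The statement in [1, Sect. 6.1] that this semantics has all mandatory characteristics therefore needs a restriction such as regularity.

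## 6 Comparison to previous work

Mossakowski and Neuhaus later proved that well-behaved semantics which aggregate by the difference $S-T$ cannot converge on all graphs [2]. This is the closest earlier lower bound. For combinations, Theorem 5 drops both the difference form and continuity of the rule. It is quantitative, and it also covers semantics that are not defined by iteration. Theorem 7 concerns the cancellation property that [5] calls Franklin.

The semantics in [2] that converge on all graphs use only the strongest supporter and attacker. Potyka [7] showed that they are not open-minded. He also described a trade-off between open-mindedness and the convergence guarantees obtained from contraction in the maximum norm. Theorems 2 and 4 avoid that trade-off by measuring relative changes. Continuous-time evaluation [6, 7] can reach solutions that the iteration misses. By (T2), however, no way of selecting solutions can be continuous for a combination rule that violates Theorem 5.

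Wang and Shen [8] obtain convergence on all bipolar graphs with bilateral semantics, which carry a rejectability degree in addition to the acceptability degree. Our rules use one degree per argument. We know of no earlier semantics of this kind that converges on all graphs and is also balanced, open-minded and strictly monotone at weights in $(0,1)$.

Alfano et al. [9] propose, as a modelling choice, that a margin should count for less in a larger disagreement. They give sufficient conditions for the convergence of their semantics. Theorem 6 shows that such discounting is forced for tame, balanced two-sum combinations, and determines how much is needed.

The method behind Theorem 1 is classical. The logarithmic metric is Thompson's [12], and inequalities like (2) are standard for mixed monotone operators [13]. Scaling arguments of this kind underlie the convergence of the h-categorizer [14, 4]. What is new here is the balanced rule that meets this condition while agreeing with $\mathrm{hc}$ and $\mathrm{ag}$, together with the bounds of section 5.

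## 7 Conclusion and Future work

The h-categorizer and aggregation-based semantics have common extensions that converge on all graphs. Beyond indegree two, Neutralisation must be given up. Balance at positive weights can be kept, and for two-sum rules the price is the square-root law. The table summarises the rules we have considered.

| Rule | Converges on all graphs | Balanced | Open-minded | Duality |
|---|---|---|---|---|
| Naive [1] | no | yes | yes | yes |
| Additive | yes | no | no | yes |
| Root aggregation | yes | for $w>0$ | for $w>0$ | no |
| Dual root aggregation | yes | for $0<w<1$ | for $0<w<1$ | yes |

Two questions remain open. The first is the exact envelope for rules that inspect individual parents; Corollary 2 gives only a bound. The second is how much stronger the response of a convergent combination can be when the indegree is bounded by a fixed $\Delta$.

## Omitted proofs

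**Proof of Prop. 1.** For $w>0$, form a star whose centre has weight $w$, with parentless supporters of weights $X$ and parentless attackers of weights $Y$. Let $F(w;X;Y)$ be the degree of the centre. This is well defined by Anonymity. Put $F(0;X;Y)=\mathrm{ag}(0,\sum X)$; for $X=\emptyset$ this is again the degree of the centre of the star.

By Conservativity, the leaves have their weights as degrees. The three conditions of Definition 2 now follow from agreement with the original semantics, from Neutrality with Independence, and from Parent Monotony, respectively.

Given an argument $a$ of a regular WASA, add a disjoint star that matches its weight and the degrees of its parents. By Independence and Equivalence, $a$ has the same degree as the centre. So the degrees form a solution. □

**Proof of Thm. 3.** In a regular WASA, an argument has degree 0 exactly when it has weight 0. By Theorem 1, the degree vector is the only solution.

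*Anonymity, Independence, Directionality, Conservativity:* the corresponding statements hold for each $f_i$ by induction, and hence for the limit.

*Equivalence, Initial Monotony, Parent Monotony, Reinforcement, Causality, Stickiness:* apply Lemma 1 to the equation $\mathrm{Deg}(a)=F_p(w(a),S,T)$. An argument of weight 0 has no supporters and has degree 0, which is consistent with each of these conditions.

*Neutrality:* isolating an argument of degree 0 changes neither its weight nor the sums at any other argument. The old degree vector is still a solution, so uniqueness applies.

*Interchangeability:* the swap preserves regularity and all sums. Again uniqueness applies.

*Neutralisation for indegree at most two:* the two edges in question are the only edges into $a$, and $w(a)>0$. By balance, $\mathrm{Deg}(a)=w(a)$. So the degree vector is still a solution after they are deleted.

*Continuity:* let $w_k\to w$, with all graphs regular, and let $v$ be a limit point of the degree vectors. At an argument with $w(a)>0$, the rule is jointly continuous. An argument with $w(a)=0$ has no supporters, so its equation is given by the continuous function $\mathrm{hc}$. Thus $v$ is a solution for $w$. Uniqueness and compactness give convergence.

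*Impact:* let $v=\mathrm{Deg}_{\mathbb A}$ and $v'=\mathrm{Deg}_{\mathbb A|_b}$, so that $v(b)>0=v'(b)$. At every $c\ne b$, both vectors satisfy the equation of $\mathbb A$, and their values are both zero or both positive. Put $s(c)=\operatorname{sgn}(v(c)-v'(c))$. Call an edge from $e$ to $c$ *aligned* if $G_{ce}\,s(e)=s(c)\ne0$.

We claim that every $c$ with $s(c)\ne0$ is reachable from $b$ along zero or more aligned edges. Otherwise let $U$ be the set of exceptions; note that $b\notin U$. Choose $c\in U$ that maximises

$$\lambda=\max\{v(c)/v'(c),\ v'(c)/v(c)\}>1.$$

Suppose that $s(c)=1$. Every aligned edge into $c$ starts in $U$. Hence every supporter $e$ of $c$ has $v(e)\le\lambda v'(e)$, and every attacker has $v(e)\ge v'(e)/\lambda$. By (2), $v(c)<\lambda v'(c)$, a contradiction. The case $s(c)=-1$ is the same with $v,v'$ exchanged. This proves the claim.

Consequently, for $c\ne b$, the argument $b$ is a backer of $c$ if $s(c)=1$, and a detractor of $c$ if $s(c)=-1$.

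Now let $b$ attack $a$ without being a backer of $a$. Then $a\ne b$, since a self-attacker is its own backer. No supporter of $a$ has $s=1$ and no attacker has $s=-1$, since either would make $b$ a backer of $a$. Moreover, the attacker $b$ has $s(b)=1$. So the sums at $a$ under $v$ and $v'$ satisfy $S\le S'$ and $T>T'$, which gives $v(a)\prec v'(a)$.

The case in which $b$ supports $a\ne b$ is symmetric. If $b$ supports itself and $a=b$, then $v'(a)=0<v(a)$. □

**Proof of Prop. 2.** Let $v,v'$ lie in the set $K$ from the proof of Theorem 1, at distance $\delta$. Join them by the path $v^{1-\tau}(v')^{\tau}$ on $P$, where $0\le\tau\le1$. Fix $a\in P$ and write $w=w(a)$. Along the path, the sums at $a$ satisfy $S,T\le\Delta$, $|\dot S|\le\delta S$ and $|\dot T|\le\delta T$.

Since $S-T$ is analytic in $\tau$, the path splits into finitely many pieces on each of which $S\ge T$ or $S\le T$. On each piece, $y=F_1(w,S,T)$ is either constantly 1 or a smooth solution of $Sw/y-Ty/w=\psi_w(y)$. In the latter case, differentiation gives

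$$\Big|\frac{\dot y}{y}\Big|\le\delta\,\frac{B}{B+y\psi_w'(y)},\qquad B=\frac{Sw}{y}+\frac{Ty}{w}.$$

For $y\le w$, we have $B\le2\Delta y/w$ and $y\psi_w'(y)=y/w$. For $y\ge w$, we have $B\le2\Delta w/y$ and $y\psi_w'(y)\ge w^2/y$. In both cases the fraction is at most $2\Delta/(2\Delta+\omega)$. So $\Phi$ contracts distances by this factor.

On $P$, both $f_0$ and $\mathrm{Deg}$ lie in $[\omega/(1+\Delta),1]$. Finally, $|x-x'|\le|\log x-\log x'|$ on $(0,1]$. □

**Proof of Thm. 4.** Let $0<w<1$, and write $o(F^*)=r\,o(w)$. Solving a quadratic equation shows that $r$ is the unique positive solution of

$$\frac Sr-Tr=\chi_w(r),\qquad\chi_w(r)=\begin{cases}w(1-1/r)&r\ge1,\\(1-w)(r-1)&r\le1.\end{cases}$$

Here $\chi_w$ is strictly increasing, and $\chi_{1-w}(1/r)=-\chi_w(r)$.

For $T=0$ we get $o(F^*)=(w+S)/(1-w)$, and for $S=0$ we get $o(F^*)=w/(1-w+T)$. These are the odds of $\mathrm{ag}$ and $\mathrm{hc}$. Balance, open-mindedness, joint continuity and strict monotonicity in $S$ and $T$ follow from the displayed equation, as in Lemma 1.

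Replacing $(S,T,r)$ by $(\lambda S,T/\lambda,\lambda r)$ preserves the left side and strictly increases the right side. So passing to the sums $\lambda S,T/\lambda$ multiplies the odds, and hence the degree, by less than $\lambda$. This is (2). At $w\in\{0,1\}$, monotonicity, Duality and (2) are immediate. Theorem 1 now gives convergence on all WASA.

For $S\ge T$, the number $u=rw$ solves $Tu^2/w^2+u=S+w$. It is therefore strictly increasing in $w$, and so is $o(F^*)=u/(1-w)$. The case $S\le T$ follows by Duality.

Thus $F^*$ has, for $0<w<1$, all the properties listed in Lemma 1. The proof of Theorem 3 uses only these properties and applies unchanged. □
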